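# Rates of convergence and weak Pareto optimality in blockwise coordinate descent for integer programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Jäger and Schöbel proved that blockwise coordinate descent maximizes a linear function over a matroid if every pair of variables is a block. We make this theorem quantitative and extend it to integral polymatroids. Suppose that each pair is treated once per round, in an order fixed in advance. On the bases of a matroid with $n$ elements, the lexicographic order needs at most $2n\ln n$ rounds. Every order needs $\Omega(n)$ rounds on some spanning tree problem, and the worst order needs $\Theta(n^2)$ rounds in the worst case. Repeating pairs provably helps: one explicit list finds a maximum weight basis of every matroid in $O(n^{5/2}\log n)$ iterations, whereas every order without repetitions needs $\Omega(n^3)$ iterations on some instance. On the bases of an integral polymatroid whose coordinates vary by at most $W$, the lexicographic order needs at most $n\ln(n^2W)$ rounds.

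We also sharpen their condition for weak Pareto optimality in separable problems. For one coupling constraint we characterize the covers for which blockwise optimality implies weak Pareto optimality. For any number of additional coupling constraints with bounded integer contributions, we determine the exact range of block sizes that guarantees this implication.

## 1 Introduction and Literature

Blockwise coordinate descent (BCD) runs cyclically through a list of blocks of variables and re-optimizes one block at a time. Its analysis for integer programs by Jäger and Schöbel [JS18] leads to two optimality guarantees. By their Theorem 24, BCD ends in a global optimum of a matroid problem if all pairs of variables are blocks. No bound on the number of rounds is given. By their Theorem 22, blockwise optimal solutions are weakly Pareto optimal if the objective is linear, there is a single linear coupling constraint, and all variables lie in equally many blocks. We strengthen both results, with the emphasis on the first.

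It is classical that local optimality with respect to pairs implies global optimality in matroids and polymatroids, see [Fuj05]. Fast convergence is known when the pairs may depend on the instance or on chance. Blanchard, De Loera and Louveaux [BDL21] showed that monotone paths of length at most $\binom n2$ exist in matroid and polymatroid polytopes. Building on the work of Neumann and Wegener [NW07] on spanning trees, Reichel and Skutella [RS10] showed that randomized local search finds an optimal matroid basis in $O(n^2\log n)$ expected steps.

In BCD, however, the list is fixed in advance, as in Cunningham's round-robin pivot rule [Cun79]. An improving pair may then have ceased to be improving when its turn comes. For convex quadratic functions, the cost of a fixed order has been studied by Sun and Ye [SY21]. For matroids we know of no earlier bound beyond the elementary fact that only $O(n^2)$ improving exchanges can occur. We prove the following worst-case bounds for finding a maximum weight basis of a matroid on $n$ elements, starting from a basis.

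| List of pairs | Rounds | Iterations |
|---|---|---|
| worst order, each pair once | $\Theta(n^2)$ | $\Theta(n^4)$ |
| every order, each pair once | $\Omega(n)$ | $\Omega(n^3)$ |
| lexicographic order | $O(n\log n)$ | $O(n^3\log n)$ |
| explicit list with repetitions | $O(\log n)$ | $O(n^{5/2}\log n)$ |

Thus the lexicographic order is optimal up to a logarithmic factor among orders without repetitions. All such orders are polynomially slower than random choice, and also polynomially slower than a fixed list with repetitions. These results and the bounds for polymatroids are proved in Section 3. Section 4 treats weak Pareto optimality.

## 2 Problem definition

Let $E=\{1,\dots,n\}$ with $n\ge2$ index the variables of an integer program with feasible set $\mathfrak X\subseteq\mathbb Z^n$. A *block* is a nonempty subset of $E$.

**Algorithm BCD** [JS18]

**Input:** a list $\sigma=(I_1,\dots,I_p)$ of blocks covering $E$, and a solution $x\in\mathfrak X$.

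**Repeat**

- **For** $j=1,\dots,p$: optimize over the variables in $I_j$, with all others fixed at their values in $x$. If the result is strictly better than $x$, replace $x$ by it.

**Until** a whole pass has left $x$ unchanged.

Treating one block is an *iteration*, and one pass through $\sigma$ is a *round*. A solution that no block can improve is *blockwise optimal*. Note our tie-breaking rule: a solution that is already optimal for a block is kept. The number of rounds *needed* is the number of the round in which a global optimum is first reached.

In Section 3 all blocks are pairs. An *order* is a list containing every pair exactly once. We write $x(S)=\sum_{e\in S}x_e$ and consider

$$(P)\qquad \max\{w^\top x: x\in\mathfrak X(\rho)\},\qquad \mathfrak X(\rho)=\{x\in\mathbb Z^n: x(S)\le\rho(S)\ \forall S\subseteq E,\ x(E)=\rho(E)\},$$

where $w\in\mathbb R^n$ and $\rho:2^E\to\mathbb Z$ is submodular with $\rho(\emptyset)=0$. This includes the bases of integral polymatroids. Let $W\ge1$ bound $|x_e-y_e|$ for all $x,y\in\mathfrak X(\rho)$ and $e\in E$. If $\rho$ is the rank function of a matroid, then $\mathfrak X(\rho)$ is its set of bases, we take $W=1$, and we call $(P)$ a *matroid problem*.

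The formulation in [JS18] allows all independent sets. For positive weights this makes a difference of at most one round. Indeed, an iteration on $\{u,v\}$ then returns a set which spans $u$, $v$ and everything spanned before. So the first round ends in a basis, and from then on both formulations give the same run. Our lower bounds use distinct positive weights and start from bases, so they hold in both formulations and for any tie-breaking rule.

We use the following standard facts [Fuj05]. For $x\in\mathfrak X(\rho)$, the slack $\operatorname{sl}_x(S)=\rho(S)-x(S)$ is nonnegative and submodular. Sets of slack zero are *tight*. For every $v$ there is a smallest tight set $T_x(v)$ containing $v$.

- **(F1)** A unit can be moved from $u$ to $v$, that is, decreasing $x_u$ and increasing $x_v$ by one preserves feasibility, if and only if $u\in T_x(v)$.
- **(F2)** A solution is optimal if and only if no unit can be moved to a strictly heavier element.

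A pair is *improving* at $x$ if it admits a move as in (F2). An iteration on such a pair moves as many units as possible to its heavier element. In a matroid we call this an *exchange*.

## 3 Properties of the sequence in matroids and polymatroids

### 3.1 Objective values

The run of Algorithm BCD depends only on how the weights compare. By (F2), the same holds for the set of optimal solutions. We may therefore replace weights by ranks, a device familiar from the analysis of randomized local search [RS10]. Sort the elements by increasing weight, and give each element the average position of all elements of the same weight. Throughout this subsection, $w$ denotes these new weights, and

$$\Phi(x)=\max\{w^\top y:y\in\mathfrak X(\rho)\}-w^\top x.$$

**Lemma 1.**

1. *If $w_u\ne w_v$, then $1\le|w_u-w_v|\le n-1$.*
2. *If $V$ consists of $a$ elements that are all strictly lighter than $u$, or all strictly heavier than $u$, then $\sum_{v\in V}|w_u-w_v|\ge a^2/2$.*
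3. *If $x$ is not optimal, then $1\le\Phi(x)\le n^2W/4$.*

*Proof.* The first statement is immediate.

For the second, let the elements lighter than $u$ occupy the positions $1,\dots,g$. Then $w_u\ge g+1$, and any $a$ of them have total weight at most $g+(g-1)+\dots+(g-a+1)$. So the sum is at least $1+\dots+a\ge a^2/2$. The case of heavier elements is symmetric.

The lower bound in the third statement follows from (F2) and the first statement. For feasible $y$ we have $y(E)=x(E)$, and hence

$$w^\top(y-x)=\sum_e\Big(w_e-\frac{n+1}2\Big)(y_e-x_e)\le W\sum_{i=1}^n\Big|i-\frac{n+1}2\Big|\le\frac{n^2W}4.\qquad\square$$

We split the gap $\Phi(x)$ among the variables. For $u=0,\dots,n-1$ let

$$z_u(x)=\max\{w^\top y: y\in\mathfrak X(\rho),\ y_e=x_e\text{ for all }e\le u\}.$$

For $u\ge1$, let $\lambda_u(x)=z_{u-1}(x)-z_u(x)$ be the *loss* at $u$. It depends only on $x_1,\dots,x_u$. Since $z_{n-1}(x)=w^\top x$, we have

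$$\Phi(x)=\sum_{u=1}^{n-1}\lambda_u(x).\tag{1}$$

The next lemma shows that the loss can only be large if the algorithm has recently moved many units. For matroids and $A=0$ it is a form of the classical red and blue rules [Tar83].

**Lemma 2.** *Consider consecutive iterations among which all pairs $\{u,v\}$ with $v>u$ occur. Suppose that they move $A$ units in total and end in $x$. Then*

$$\lambda_u(x)\le(n-1)\min\{A,W\}.$$

*Proof.* Let $y$ attain $z_{u-1}(x)$. We may assume $y_u\le x_u$. Otherwise we negate all solutions and all weights. This preserves objective values and the run of the algorithm, and $-\mathfrak X(\rho)=\mathfrak X(\rho')$ for the submodular function $\rho'(S)=\rho(E\setminus S)-\rho(E)$.

We first construct a set $S$ with

$$u\notin S,\qquad S\supseteq\{v>u: w_v>w_u\},\qquad \operatorname{sl}_x(S)\le A.\tag{2}$$

Start with $S=\emptyset$ and follow the iterations. Let $x'$ be the solution right after an iteration $\{u,v\}$ with $v>u$ and $w_v>w_u$. No further unit can be moved from $u$ to $v$, so $u\notin T_{x'}(v)$. We add $T_{x'}(v)$ to $S$. By submodularity, adding a tight set does not increase the current slack of $S$. Moving one unit increases this slack by at most one. This proves (2).

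We now raise $y_u$ to $x_u$ in unit steps, without changing $y_1,\dots,y_{u-1}$. Suppose $y_u<x_u$ and put $T=T_y(u)$. The set $T$ contains an element $v>u$, since otherwise $x(T)>y(T)=\rho(T)$. Choose a lightest such $v$ and move one unit of $y$ from $v$ to $u$. This is feasible by (F1).

Suppose this step decreases $w^\top y$. Then all elements of $T$ with index greater than $u$ are heavier than $u$. Hence $u\in T\setminus S\subseteq\{1,\dots,u\}$. Before the step we therefore have

$$x(S)+y(T)=x(S\cup T)+y(S\cap T)+y_u-x_u.$$

Together with the submodularity of $\rho$, this gives

$$A\ge\operatorname{sl}_x(S)+\operatorname{sl}_y(T)\ge\operatorname{sl}_x(S\cup T)+\operatorname{sl}_y(S\cap T)+x_u-y_u\ge x_u-y_u.$$

So only the last $A$ steps can decrease the objective value, each by at most $n-1$. There are at most $W$ steps altogether. The final $y$ is feasible for the problem defining $z_u(x)$, and the claim follows. $\square$

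The *star* of $u$ is the list $\{u,u+1\},\dots,\{u,n\}$. Let $\sigma_s$ consist of $s$ consecutive copies of the star of $1$, then $s$ copies of the star of $2$, and so on. In particular, $\sigma_1$ is the lexicographic order.

**Theorem 3.** *Let Algorithm BCD be applied to $(P)$, with arbitrary weights and any feasible starting solution.*

1. *Every list of pairs that contains all pairs needs at most $n^2\ln(n^2W)$ rounds. On matroid problems it needs at most $n^2/4$ rounds.*
2. *The lexicographic order needs at most $n\ln(n^2W)$ rounds. On matroid problems this is $2n\ln n$.*
3. *On matroid problems, the list $\sigma_s$ with $s=\lceil2\sqrt n\rceil$ needs at most $2\log_2n$ rounds, and thus at most $3n^{5/2}\log_2n$ iterations.*

*Proof.* Consider a round leading from $x$ to $x'$, and put $\Phi=\Phi(x)$ and $\Phi'=\Phi(x')$. By Lemma 1, the number $A$ of units moved in this round satisfies $A\le\Phi-\Phi'$.

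(1) Apply Lemma 2 to the whole round, for every $u$. With (1) we get $\Phi'\le(n-1)^2(\Phi-\Phi')$, and hence $\Phi'\le(1-n^{-2})\Phi$. After $t=\lfloor n^2\ln(n^2W)\rfloor$ rounds, the gap is at most $e^{-t/n^2}n^2W/4<1$, so it is zero. The bound for matroids is the elementary count: initially $\Phi\le n^2/4$, and by (F2) each round decreases a positive gap by at least one.

(2) Let $A_u$ be the number of units moved in the star of $u$. After this star, the variables $1,\dots,u$ do not change for the rest of the round. So Lemma 2 gives $\lambda_u(x')\le(n-1)A_u$. Summing over $u$ yields $\Phi'\le(n-1)(\Phi-\Phi')$, that is, $\Phi'\le(1-1/n)\Phi$. We conclude as in (1).

(3) Let $G_u$ be the gain in objective value during the $s$ copies of the star of $u$. We claim that $\lambda_u(x')\le G_u$. If the last copy makes no exchange, then $\lambda_u(x')=0$ by Lemma 2.

Otherwise every copy makes an exchange, because after a copy without exchanges all further copies make none. During these copies, an element lighter than $u$ can only leave the basis, and a heavier element can only enter it. So the exchanges involve pairwise distinct partners of $u$, say $a$ lighter and $b$ heavier ones, with $a+b\ge s$. By Lemmas 1 and 2,

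$$G_u\ge\frac{a^2+b^2}2\ge\frac{s^2}4\ge n>\lambda_u(x').$$

This proves the claim. Summing over $u$ gives $\Phi'\le\Phi-\Phi'$, so each round at least halves the gap. Hence $\lfloor2\log_2n\rfloor$ rounds suffice. Each has $s\binom n2\le\frac32n^{5/2}$ iterations. $\square$

### 3.2 A lower bound for every order

Fix an order $\sigma$, and let $\operatorname{pos}(a,b)$ be the position of $\{a,b\}$ in it. We construct a run that stays one exchange away from the optimum for a long time. Before the turn of this exchange comes, another exchange always intervenes.

**Definition 4.** *A quadruple $(z,a,b,c)$ of distinct elements is* safe *if, reading $\sigma$ cyclically from $\{z,b\}$ onwards, one meets $\{a,c\}$ before $\{a,b\}$. It* wraps *if $\operatorname{pos}(a,c)<\operatorname{pos}(z,b)$. A* safe cycle *is a cyclic sequence of at least four distinct elements in which any four consecutive elements form a safe quadruple.*

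**Lemma 5.** *Let $N\ge3$ be odd, and let $a_0,\dots,a_N\in E$ be distinct. Suppose that the quadruples*

$$Q_j=(a_{j-1},a_j,a_{j+1},a_{j+2}),\qquad j=1,\dots,N-2,$$

*are safe, and that $t$ of them wrap, including $Q_1$. Then $\sigma$ needs at least $t$ rounds on some maximum weight spanning tree problem with edge set $E$.*

*Proof.* Write $N=2k+1$. Take the fan on the vertices $0,\dots,k+1$ with

- spokes $a_{2i-1}=\{0,i\}$ of weight $2k+2-i$, for $i=1,\dots,k+1$;
- rim edges $a_{2i}=\{i,i+1\}$ of weight $i$, for $i=1,\dots,k$.

The other elements of $E$ become pendant edges with new distinct positive weights. They never take part in an exchange. Every spoke is heavier than every rim edge, so the optimal tree $B^*$ consists of the spokes and the pendant edges. For $j=1,\dots,N-1$, the symmetric difference $B_j=B^*\triangle\{a_j,a_{j+1}\}$ is a spanning tree.

We determine the improving pairs at $B_j$ for $j\le N-2$.

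The missing spoke closes a triangle. It can replace the rim edge of $B_j$, which gives the improving pair $\{a_j,a_{j+1}\}$. It can also replace the other spoke of the triangle. That spoke is lighter exactly if $j$ is odd, and then the pair is $\{a_j,a_{j+2}\}$.

An entering rim edge can only improve the tree by replacing the rim edge of $B_j$. For this it must be the second rim edge at the vertex whose spoke is missing. Such an edge exists and is heavier exactly if $j$ is even, and then the pair is again $\{a_j,a_{j+2}\}$.

So the only improving pairs at $B_j$ are $\{a_j,a_{j+1}\}$ and $\{a_j,a_{j+2}\}$. The latter leads to $B_{j+1}$.

Start at $B_1$. Since $Q_1$ is safe and wraps, $\operatorname{pos}(a_1,a_3)<\operatorname{pos}(a_1,a_2)$. So the algorithm moves to $B_2$ in the first round. For $2\le j\le N-2$, the tree $B_j$ is entered in the iteration $\{a_{j-1},a_{j+1}\}$. Since $Q_j$ is safe, the next exchange leads to $B_{j+1}$. It takes place in the next round if $Q_j$ wraps, and in the same round otherwise. Hence the non-optimal tree $B_{N-1}$ is reached in round $t$. $\square$

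To find such sequences we use a Ramsey theorem of Leeb, see [GMN+23, Section 2.1], in the following special case. There is a constant $h$ with this property: for every linear order of the pairs of an $h$-element set, five of the elements can be numbered $1,\dots,5$ so that their pairs $\{i,j\}$, $i<j$, are sorted by one of the keys

$$5i+j,\qquad 5i-j,\qquad 5j+i,\qquad 5j-i.$$

**Lemma 6.** *Every $h$-element subset of $E$ contains a safe cycle of length four or five.*

*Proof.* Take five elements as in Leeb's theorem, and write $ij$ for $\{i,j\}$. For each quadruple $(z,a,b,c)$ of a cycle we list the triple $(zb,ac,ab)$. Safety means that these three pairs occur in this cyclic order.

The first key gives the order

$$12,\ 13,\ 14,\ 15,\ 23,\ 24,\ 25,\ 34,\ 35,\ 45.$$

The cycle $(4,3,2,1)$ is safe, since its triples are

$$(24,13,23),\quad(13,24,12),\quad(24,13,14),\quad(13,24,34).$$

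The second key gives the order

$$15,\ 14,\ 13,\ 12,\ 25,\ 24,\ 23,\ 35,\ 34,\ 45.$$

The cycle $(5,1,3,4,2)$ is safe, since its triples are

$$(35,14,13),\quad(14,23,34),\quad(23,45,24),\quad(45,12,25),\quad(12,35,15).$$

After the renumbering $i\mapsto6-i$, the last two keys give the reverses of these two orders. A quadruple $(z,a,b,c)$ is safe for an order exactly if $(c,b,a,z)$ is safe for the reversed order. So the reversed cycles settle these cases. $\square$

We combine many short cycles into one long sequence, using the standard deletion argument for tight paths in hypergraphs.

**Theorem 7.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, every order needs at least $cn$ rounds on some maximum weight spanning tree problem with $n$ edges, from a suitable starting tree.*

*Proof.* Let $n\ge h$. By Lemma 6, there is an $L\in\{4,5\}$ such that at least half of all $h$-subsets of $E$ contain a safe cycle of length $L$. By double counting, the number of $L$-subsets that carry a safe cycle is at least

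$$\frac12\binom nL\Big/\binom hL\ge\gamma n^L,\qquad\text{where }\gamma=\frac1{2h^5}.$$

Choose a safe cycle $(c_0,\dots,c_{L-1})$ on each of these subsets, with indices modulo $L$. The numbers $\operatorname{pos}(c_i,c_{i+2})$ cannot increase all the way around the cycle, so some quadruple wraps. Rotate the cycle so that $(c_0,c_1,c_2,c_3)$ wraps. Let $\mathcal C$ be the resulting family of $L$-tuples.

For an index $i$ and a triple $\tau\in E^3$, define

$$\operatorname{Ext}(i,\tau)=\{c_{i+3}:(c_0,\dots,c_{L-1})\in\mathcal C,\ (c_i,c_{i+1},c_{i+2})=\tau\}.$$

Put $\varepsilon=\gamma/6$. As long as $0<|\operatorname{Ext}(i,\tau)|<\varepsilon n$ for some $(i,\tau)$, delete from $\mathcal C$ all tuples with $(c_i,c_{i+1},c_{i+2})=\tau$. Each step deletes fewer than $\varepsilon n^{L-3}$ tuples, and there are at most $Ln^3$ steps. Since $L\varepsilon<\gamma$, a nonempty family remains. For this family, every nonempty extension set has at least $\varepsilon n$ elements.

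Let $a_0,a_1,a_2$ be the first three entries of a remaining tuple. Suppose distinct elements $a_0,\dots,a_{j+2}$ have been chosen such that $\operatorname{Ext}(j,(a_j,a_{j+1},a_{j+2}))$ is nonempty. If $j+3<\varepsilon n$, this set contains an unused element $a_{j+3}$. A tuple witnessing this also shows that $\operatorname{Ext}(j+1,(a_{j+1},a_{j+2},a_{j+3}))$ is nonempty.

We thus obtain $a_0,\dots,a_N$, where $N\ge\varepsilon n-2$ is the largest odd integer below $\varepsilon n$. Every quadruple $(a_j,\dots,a_{j+3})$ is safe, and it wraps whenever $L$ divides $j$. For large $n$, Lemma 5 gives an instance needing at least $(N-2)/5\ge(\varepsilon n-4)/5$ rounds. $\square$

### 3.3 The worst order

We now show that the elementary bound $n^2/4$ in Theorem 3 has the right order of magnitude. We use a binary spike with a tip and a cotip (see [Oxl11] for spikes), both replaced by many parallel copies.

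**Theorem 8.** *For every $n\ge8$, there is an order that needs at least $(n-7)^2/32$ rounds on some binary matroid with $n$ elements, for suitable weights and a suitable starting basis.*

*Proof.* Let $k=2\lfloor n/8\rfloor$, and let $\ell\ge3$ be the largest odd integer with $2k+\ell+1\le n$. Let $\alpha,b_1,\dots,b_k$ be a basis of $\mathrm{GF}(2)^{k+1}$, and put

$$t_r=\alpha+b_r\quad(r=1,\dots,k),\qquad \beta=\alpha+b_1+\dots+b_k.$$

The elements of the matroid are, in order of strictly increasing positive weight,

$$b_1,\dots,b_k,\quad d_0,d_1,\dots,d_\ell,\quad t_k,\dots,t_1.$$

Here $d_i$ is a copy of $\beta$ if $i\ge2$ is even, and a copy of $\alpha$ otherwise. If an element of $E$ is left over, it is a loop.

For even $j\in\{0,\dots,k\}$ and $1\le i\le\ell$, let

$$B(j,i)=\{t_1,\dots,t_j,b_{j+1},\dots,b_k,d_i\}.$$

The first $k$ of these vectors form a basis together with $\alpha$. Since $j$ is even, they sum to $\alpha+\beta$. So $B(j,i)$ is a basis for every $i$. In an improving exchange at $B(j,i)$, none of $b_1,\dots,b_j$ can enter and none of $t_1,\dots,t_j$ can leave.

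Let $\mathcal P$ consist of all pairs of the following four types:

- $\{t_r,b_r\}$;
- $\{t_r,d_i\}$ with $i$ odd;
- $\{b_r,d_i\}$ with $i\ge2$ even;
- $\{d_i,d_{i'}\}$ with $i$ odd and $i<i'$.

*(a) For odd $i$, every improving pair at $B(j,i)$ belongs to $\mathcal P$.* Indeed, for $r>j$ the fundamental circuit of $t_r$ is $\{t_r,b_r,d_i\}$. A copy of $\alpha$ can replace only $d_i$. In an improving exchange, a copy of $\beta$ can replace only $d_i$ or some $b_r$.

*(b) For even $i\ge2$, no improving pair at $B(j,i)$ belongs to $\mathcal P$.* Indeed, for $r>j$ the vector $t_r$ is the sum of all elements of $B(j,i)\setminus\{b_r\}$, so it cannot replace $b_r$. A copy of $\beta$ can replace only $d_i$. In pairs of the second and fourth type, the lighter element is not in the basis.

The order consists of five parts, of which the first four are arranged arbitrarily:

1. all pairs outside $\mathcal P$ that do not occur in parts 4 and 5;
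2. the pairs $\{d_i,d_{i+1}\}$ for $i=1,3,\dots,\ell-2$;
3. all pairs in $\mathcal P$ that do not occur in parts 2 and 5;
4. the pairs $\{d_i,d_{i+1}\}$ for $i=2,4,\dots,\ell-1$;
5. four groups, each running through $r=1,\dots,k$: first $\{d_\ell,t_r\}$, then $\{d_0,b_r\}$, then $\{d_0,t_r\}$, and finally $\{d_1,b_r\}$.

Consider a round starting at $B(j,i)$, with $j\le k-2$ even and $i\le\ell-2$ odd. Part 1 changes nothing by (a). Part 2 leads to $B(j,i+1)$. Part 3 changes nothing by (b). Part 4 leads to $B(j,i+2)$.

If $i+2<\ell$, part 5 changes nothing, because $d_\ell$ is not in the basis and the last three groups lie outside $\mathcal P$.

If $i+2=\ell$, the four groups replace, in turn,

$$d_\ell\text{ by }t_{j+1},\qquad b_{j+1}\text{ by }d_0,\qquad d_0\text{ by }t_{j+2},\qquad b_{j+2}\text{ by }d_1.$$

These exchanges are feasible because $\alpha+b_r+t_r=0$. Every other pair of part 5 has both or none of its elements in the basis when it is treated. So the round ends at $B(j+2,1)$.

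Hence it takes $(\ell-1)/2$ rounds to get from $B(j,1)$ to $B(j+2,1)$. Starting at $B(0,1)$, the algorithm reaches the non-optimal basis $B(k,1)$ after $k(\ell-1)/4$ rounds. The claim follows from $k\ge(n-7)/4$ and $\ell-1\ge(n-6)/2$. $\square$

Let $R(\sigma)$ be the largest number of rounds that $\sigma$ needs over all matroid problems on $E$ and all starting bases. Theorems 3, 7 and 8 give the following summary.

**Corollary 9.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$,*

$$cn\le\min_\sigma R(\sigma)\le2n\ln n,\qquad\frac{(n-7)^2}{32}\le\max_\sigma R(\sigma)\le\frac{n^2}4,$$

*where $\sigma$ ranges over the lists containing each pair exactly once. In particular, each such list needs $\Omega(n^3)$ iterations on some matroid problem, while $\sigma_{\lceil2\sqrt n\rceil}$ solves all matroid problems in $O(n^{5/2}\log n)$ iterations.*

## 4 Properties of the resulting solutions under coupling constraints

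### 4.1 Balanced covers

We return to blocks of arbitrary size. Let the variables be partitioned into groups $1,\dots,q$ such that every block is a union of groups. The induced partition of [JS18] is the coarsest such choice. We regard the cover $\mathfrak J$ of all blocks as a family of subsets of $\{1,\dots,q\}$, and write $x_\ell$ for the variables of group $\ell$.

**Definition 10.** *For integers $m\ge0$ and $\Delta\ge1$, an* $(m,\Delta)$-problem *has the form*

$$\min\Big\{\sum_{\ell}g_\ell(x_\ell):\ x_\ell\in X_\ell\ \forall\ell,\quad\sum_\ell h_\ell(x_\ell)\le b,\quad d^-\le\sum_\ell A_\ell(x_\ell)\le d^+\Big\}.$$

*The sets $X_\ell$ of integer vectors and the real functions $g_\ell,h_\ell$ are arbitrary, and entries of $d^\pm$ may be infinite. The maps $A_\ell:X_\ell\to\mathbb Z^m$ satisfy $\|A_\ell(y)-A_\ell(y')\|_\infty\le\Delta$ for all $y,y'\in X_\ell$.*

Following [JS18], block $I$ has the objective $f_I(x)=\sum_{\ell\in I}g_\ell(x_\ell)$. A feasible $x$ is *weakly Pareto optimal* if no feasible $x'$ satisfies $f_I(x')<f_I(x)$ for all $I\in\mathfrak J$.

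**Definition 11.** *The cover $\mathfrak J$ is* $\kappa$-balanced *if the following holds. For every partition of $\{1,\dots,q\}$ into parts of size at most $\kappa$, and every $\eta\in\mathbb R^q$ with $\sum_\ell\eta_\ell\le0$, some $I\in\mathfrak J$ is a union of parts and satisfies $\eta(I)\le0$.*

By Farkas' lemma, $\mathfrak J$ is $1$-balanced exactly if the all-ones vector is a nonnegative combination of the incidence vectors of its blocks. This means that $\mathfrak J$ contains a balanced collection in the sense of cooperative game theory [Sha67].

For $1\le k\le k'$ and $k\le q$, let $\mathfrak J_{k,k'}$ consist of all sets of at least $k$ and at most $k'$ groups.

**Lemma 12.** *A cover in which every group lies in equally many blocks is $1$-balanced. The cover $\mathfrak J_{k,k'}$ is $\kappa$-balanced for every $\kappa\le k'-k+1$.*

*Proof.* If every group lies in $\pi$ blocks, then $\sum_{I\in\mathfrak J}\eta(I)=\pi\sum_\ell\eta_\ell\le0$. So some block has $\eta(I)\le0$.

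For the second statement, sort the parts by increasing average value of $\eta$. Every union $I$ of an initial segment of the parts has $\eta(I)\le0$. The first such union with at least $k$ groups has at most $k-1+\kappa\le k'$ groups. $\square$

### 4.2 Relation between blockwise and weak Pareto optimality

A nonempty sequence of vectors is a *minimal zero-sum sequence* if it sums to zero and no proper nonempty subsequence does. The *Davenport constant* $D(m,\Delta)$ is the largest length of such a sequence in $\{-\Delta,\dots,\Delta\}^m$. We have $D(0,\Delta)=1$. For $m\ge1$ and $\Delta\ge2$ it is known that

$$D(1,\Delta)=2\Delta-1,\qquad(2\Delta-1)^m\le D(m,\Delta)\le(2m\Delta+1)^m,$$

see [PT15], and [GP25] for refinements. The decomposition in the next proof is the usual one from the theory of Graver bases, cf. [EHK18].

**Theorem 13.** *If $\mathfrak J$ is $D(m,\Delta)$-balanced, then every blockwise optimal solution of an $(m,\Delta)$-problem is weakly Pareto optimal.*

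*Proof.* Let $x,x'$ be feasible with $f_I(x')<f_I(x)$ for all $I\in\mathfrak J$. Let $x^I$ agree with $x'$ on the groups in $I$ and with $x$ elsewhere. Then $x^I$ has a smaller objective value than $x$. So it suffices to find a block $I$ for which $x^I$ is feasible.

Put $v_\ell=A_\ell(x'_\ell)-A_\ell(x_\ell)$ and $s=\sum_\ell v_\ell$. For each row $i$, append to $v_1,\dots,v_q$ exactly $|s_i|$ copies of the $i$-th unit vector multiplied by $-\operatorname{sign}(s_i)$. The resulting sequence sums to zero. Split it into minimal zero-sum subsequences. This induces a partition of the groups into parts of size at most $D(m,\Delta)$.

If $I$ is a union of parts, then $\sum_{\ell\in I}v_\ell$ is the negative of a sum of appended vectors. So it lies between $0$ and $s$ in every coordinate. The value of each of the $m$ rows at $x^I$ therefore lies between its values at $x$ and $x'$, and these rows are satisfied.

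For the remaining constraint, put $\eta_\ell=h_\ell(x'_\ell)-h_\ell(x_\ell)$ and $\theta=\max\{0,\sum_\ell\eta_\ell\}$. Apply Definition 11 to the vector with entries $\eta_\ell-\theta/q$. We obtain a block $I$ that is a union of parts and satisfies $\eta(I)\le\theta|I|/q\le\theta$. Hence

$$\sum_\ell h_\ell(x^I_\ell)\le\max\Big\{\sum_\ell h_\ell(x_\ell),\ \sum_\ell h_\ell(x'_\ell)\Big\}\le b.$$

So $x^I$ is feasible, and $x$ is not blockwise optimal. $\square$

By Lemma 12, Theorem 22 of [JS18] is the special case with $m=0$, linear functions $g_\ell,h_\ell$, and a uniform cover. Our condition is also necessary in the following two situations.

**Theorem 14.**

1. *For a given cover $\mathfrak J$, blockwise optimality implies weak Pareto optimality in all problems with $m=0$ if and only if $\mathfrak J$ is $1$-balanced.*
2. *Fix $m$, $\Delta$ and $1\le k\le k'$. For the cover $\mathfrak J_{k,k'}$, this implication holds in all $(m,\Delta)$-problems with at least $k$ groups if and only if $k'-k+1\ge D(m,\Delta)$.*

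*Proof.* Sufficiency follows from Theorem 13 and Lemma 12. For necessity we use one binary variable per group and fix any other variables to zero.

(1) If $\mathfrak J$ is not $1$-balanced, there is an $\eta$ with $\sum_\ell\eta_\ell\le0$ and $\eta(I)>0$ for all $I\in\mathfrak J$. Consider

$$\min\{-\eta^\top x:\eta^\top x\le0,\ x\in\{0,1\}^q\}.$$

The zero vector is optimal, and hence blockwise optimal. The all-ones vector is feasible and strictly improves every $f_I$.

(2) Suppose $k'-k+1<D=D(m,\Delta)$. Take a minimal zero-sum sequence $v_1,\dots,v_D$ in $\{-\Delta,\dots,\Delta\}^m$, and let $q=D+k-1>k'$. Consider

$$\min\Big\{-\sum_{\ell\le D}x_\ell:\ (k-1)x_1-\sum_{\ell>D}x_\ell\le0,\quad\sum_{\ell\le D}x_\ell v_\ell=0,\quad x\in\{0,1\}^q\Big\}.$$

By minimality, every feasible solution has $x_1=\dots=x_D$. If these variables equal one, the first constraint forces all others to equal one as well. So the all-ones vector is the only feasible solution better than zero. Since $q>k'$, the zero vector is blockwise optimal.

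Every block has at least $k$ groups and thus contains one of the first $D$. So the all-ones vector strictly improves every $f_I$. $\square$

**Example 15.** Let the groups be planning stages that share one arbitrary separable budget constraint and one integer balance equation. Suppose each stage can change the left-hand side of the equation by at most $\Delta\ge2$. If no joint re-optimization of at most $2\Delta-1$ stages improves a plan, then no feasible plan is strictly better in every stage. By Theorem 14, the number $2\Delta-1$ cannot be lowered.

## 5 Conclusion and further research

For matroid problems with each pair treated once per round, we determined the worst-case number of rounds up to a constant factor for the worst order, and up to a logarithmic factor for the best order. We showed that repetitions give a polynomial speed-up, and obtained polynomial bounds for integral polymatroids. We also gave conditions for weak Pareto optimality that are exact in the two settings of Theorem 14.

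Three questions remain open. First, we have not closed the gap between $cn$ and $2n\ln n$ in Corollary 9, and our constant $c$ is very small because it comes from Ramsey theory. Second, Theorem 7 does not apply to lists with repetitions, and we do not know whether the exponent $5/2$ in Theorem 3 is optimal. Third, we do not know whether the number of lexicographic rounds on integral polymatroids can be bounded independently of $W$.
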